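# Upper and Lower Risk Bounds for Output Kernel Regression with Metric Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how close to the Bayes risk the regression approach to structured output prediction can come when its output kernel is well chosen. The prediction loss is a metric on $n$ outputs, and predictions are nearest pre-images. For the exact minimizer of the quadratic risk, every such loss has a kernel that comes within a factor $9+\epsilon$ of the Bayes risk, and no factor below 3 is possible for all losses. If the kernel must respect the symmetries of the loss, the optimal worst-case factor is $\Theta(\log n/\log\log n)$. For arbitrary predictors, we bound the prediction risk by $\rho$ times the Bayes risk plus $\Gamma$ times the excess quadratic risk. With normalized losses and features, and for $\rho$ between a large constant and $\ln n/\ln\ln n$, the optimal worst-case $\Gamma$ is $n^{\Theta(1/\rho)}$.

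## 1. Introduction

The regression approach to structured output prediction (Weston et al., 2003; Cortes et al., 2007) maps the outputs into a Hilbert space, fits their images by least squares, and predicts the output whose image is nearest to the fitted vector. Giguère et al. (2013) justified it by a pointwise inequality. If the loss induced by the output kernel dominates the prediction loss, then the prediction risk is at most twice the quadratic risk. They observed that a kernel which only dominates the loss introduces slack, and that the method has no consistency guarantee. We ask how much must be lost once the best output kernel is used.

Consider a metric loss on $n$ outputs. Combining their inequality with the embedding theorem of Bourgain (1985) gives a factor $O(\log n)$ over the Bayes risk. To our knowledge, this is the best general guarantee known for nearest pre-images. The expander argument of Linial et al. (1995) shows that the inequality cannot certify more. We show that the method itself has different limits, which are given in Table 1.

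*Table 1.* Best achievable values, in the worst case over metric losses on at most $n$ outputs. The first three rows give the factor over the Bayes risk for the exact minimizer of the quadratic risk.

| Setting | Value | Source |
|---|---|---|
| Factor certified by the quadratic risk | $\Theta(\log n)$ | known results |
| True factor, arbitrary kernels | between 3 and 9 as $n\to\infty$ | Theorems 2 and 3 |
| True factor, invariant kernels | $\Theta(\log n/\log\log n)$ | Theorems 4 and 5 |
| Coefficient of the excess quadratic risk at factor $\rho$, for $\rho_0\le\rho\le\ln n/\ln\ln n$ | $n^{\Theta(1/\rho)}$ | Theorems 7 and 8 |

Hence a constant factor is attainable even when no kernel approximates the loss, but in general only by breaking the symmetries of the loss. These results concern risk only. We do not claim that our kernels can be evaluated efficiently when $n$ is exponentially large.

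The closest earlier work changes the decoder or restricts the loss. Ciliberto et al. (2016) obtain consistency for all finite losses by minimizing an estimate of the conditional risk. Their decoder agrees with the nearest pre-image when the loss is induced by a normalized output kernel. Nowak-Vila et al. (2019) compute the constants of that estimator for specific losses. Struminsky et al. (2018) trade consistency for better constants in a quadratic surrogate, which is the theme of Section 5. Our first two lower bounds are specific to nearest pre-images, while the third holds for every decoder.

Several of our tools come from metric geometry. Summing Lipschitz features over scales goes back to Assouad (1983), and ball growing to Awerbuch & Peleg (1990). Volume-dependent weights and telescoping volume ratios follow Krauthgamer et al. (2005) and Mendel & Naor (2007). The order $\log n/\log\log n$ also arises in Lipschitz extension (Lee & Naor, 2005).

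## 2. From Regression to Approximate Medians

The output set $\mathcal Y$ has $n$ elements, and the prediction loss $L$ is a metric on $\mathcal Y$. Unless stated otherwise, it is scaled so that $L\le1$. We write $B(y,R)$ for the closed ball and $L(z,A)$ for the distance from $z$ to a set $A$, with $L(z,\emptyset)=\infty$.

An output kernel $K(y,z)=\langle Y(y)|Y(z)\rangle$ induces the loss $L_K(y,z)\stackrel{\text{def}}{=}\frac12\|Y(y)-Y(z)\|^2$. The pre-image of a vector $g$ is

$$y(g)\ \in\ \operatorname*{argmin}_{y\in\mathcal Y}\|Y(y)-g\| .$$

All our results hold for every rule that breaks ties as a function of $g$. For a distribution $p$ on $\mathcal Y$, let

$$\mu_p\stackrel{\text{def}}{=}\mathop{\mathbf E}_{z\sim p}Y(z),\qquad L(y,p)\stackrel{\text{def}}{=}\mathop{\mathbf E}_{z\sim p}L(y,z),\qquad L^*(p)\stackrel{\text{def}}{=}\min_yL(y,p).$$

The output $y(\mu_p)$ minimizes $\mathbf E_{z\sim p}L_K(y,z)$. Equivalently, it maximizes the score

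$$S(y)\stackrel{\text{def}}{=}2\langle Y(y)|\mu_p\rangle-\|Y(y)\|^2 .$$

We say that $K$ *has factor* $\rho$ if $L(y(\mu_p),p)\le\rho L^*(p)$ for all $p$. We say that $K$ *has guarantee* $(\rho,\Gamma)$ if $\|Y(y)\|\le1$ for all $y$ and

$$L(y(g),p)\ \le\ \rho L^*(p)+\Gamma\|g-\mu_p\|^2\qquad\text{for all }p\text{ and }g. \tag{1}$$

To interpret these definitions, let $p_x$ be the conditional distribution of the output given the input $x$. The quadratic risk $\mathbf E\|Y(y)-g(x)\|^2$ is minimized over all functions by $g(x)=\mu_{p_x}$. So $K$ has factor $\rho$ exactly when, for every data distribution, this minimizer has prediction risk at most $\rho$ times the Bayes risk. Integrating (1) gives, for every predictor $g(x)=\mathbf WX(x)$,

$$\text{prediction risk}\ \le\ \rho\cdot\text{Bayes risk}+\Gamma\cdot\text{excess quadratic risk},$$

where the excess is measured from the minimum over all functions.

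By considering point masses, we see that a kernel with a finite factor has an injective feature map. It can therefore be rescaled to satisfy the condition $L\le L_K$ of Giguère et al. (2013).

Two of our lower bounds use the following graph.

**Lemma 1** (from Lubotzky et al., 1988). *For every prime $q\equiv1\pmod{20}$, the group $\mathrm{PSL}_2(\mathbb F_q)$, of order $q(q^2-1)/2$, has a 6-regular Cayley graph whose random-walk operator has norm at most $\lambda=\sqrt5/3$ on functions of mean zero.*

For large $q$, let $T=\lfloor\log_6(q/20)\rfloor$. The *expander loss* is $L=\min(\mathrm{dist},T)/T$, where $\mathrm{dist}$ is the graph distance. By the prime number theorem in arithmetic progressions, every large $n$ admits such a loss with at most $n$ outputs and $T=\Theta(\log n)$.

At most $6^T\le q/20$ outputs are at loss less than 1 from a given $u$. In particular, $\mathbf E_zL(u,z)\ge3/4$ for uniform $z$. Let $p_{v,r}$ be the law of $r$ steps of the walk started at $v$, and let $\bar\mu$ be the uniform mean of $Y$. Applying Lemma 1 to each coordinate gives, for uniform $v$ and $z$,

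$$\mathbf E_v\|\mu_{p_{v,r}}-\bar\mu\|^2\ \le\ \lambda^{2r}\,\mathbf E_z\|Y(z)-\bar\mu\|^2 . \tag{2}$$

The first row of Table 1 follows from known facts. Since $\ell_1$ distances are squared Hilbert distances, Bourgain's theorem gives a kernel with $L\le L_K\le O(\log n)L$. Conversely, take the expander loss, a uniform edge as input, and a uniform endpoint of that edge as output. The Bayes risk is $1/(2T)$. If $L\le L_K$, the spectral gap forces a quadratic risk of at least $\frac38(1-\lambda)$.

## 3. Regression with Arbitrary Output Kernels

### 3.1. The Risk Bound

Our first kernel does not try to approximate the loss. Its coordinates have rapidly decreasing weights, so that the pre-image scans the outputs in a fixed order and stops roughly at the first one that wins a majority vote.

**Theorem 2.** *For every metric loss on a finite set and every $\epsilon>0$, some output kernel has factor $9+\epsilon$.*

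*Proof.* Enumerate the outputs arbitrarily as $y_1,\dots,y_n$, and let $R_i=\{y_i,\dots,y_n\}$. Define

$$\kappa_i(z)\stackrel{\text{def}}{=}\frac{L(z,R_i)}{L(z,y_i)}\ \ (z\ne y_i),\qquad\kappa_i(y_i)\stackrel{\text{def}}{=}1,\qquad Y(z)\stackrel{\text{def}}{=}\big(\theta^{i/2}\kappa_i(z)\big)_{i=1}^n ,$$

where $\theta>0$ is small enough that $\eta=\theta/(1-\theta)<1/2$. We have $0\le\kappa_i\le1$, and $\kappa_i(y_j)=0$ for $j>i$. Thus $Y$ is injective, which settles the case $L^*(p)=0$.

Otherwise, let $v$ attain $c=L^*(p)>0$, and let $m_i=\mathbf E_{z\sim p}\kappa_i(z)$. Then

$$S(y_j)=\sum_{i\ge j}\theta^i\kappa_i(y_j)\big(2m_i-\kappa_i(y_j)\big).$$

The $i$th term has absolute value at most $\theta^i$. Consequently,

$$|S(y_j)-\theta^j(2m_j-1)|<\eta\theta^j,\qquad\text{and}\qquad S(y_l)<\eta\theta^j\ \text{ for }l>j. \tag{3}$$

Choose $A$ with $(A-1)/(A+1)=\frac12+\eta$, and let $y_j$ be the last output in $B(v,Ac)$. Write $t=L(v,z)$. Since $L(z,y_j)\le Ac+t$ and $L(z,R_{j+1})\ge Ac-t$, we have

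$$\kappa_j(z)\ge\frac{Ac-t}{Ac+t}.$$

The right-hand side is convex in $t$, and $\mathbf E\,t=c$. Hence $m_j\ge\frac12+\eta$, and $S(y_j)>\eta\theta^j$ by (3). The prediction $u=y_i$ therefore has $i\le j$ and a positive score. Using (3) again, we get $m_i>(1-\eta)/2$.

Since $y_j\in R_i$,

$$\Phi\stackrel{\text{def}}{=}\mathbf E[\kappa_i(z)L(z,u)]=\mathbf E\,L(z,R_i)\le(A+1)c .$$

The triangle inequality gives both

$$m_iL(u,v)\le\Phi+\mathbf E[\kappa_it]\qquad\text{and}\qquad L(u,p)\le\Phi+(1-m_i)L(u,v)+\mathbf E[(1-\kappa_i)t].$$

Let $\beta=(1+\eta)/(1-\eta)$, which exceeds both $1$ and $(1-m_i)/m_i$. Then

$$L(u,p)\le\big[(1+\beta)(A+1)+\beta\big]c .$$

As $\theta\to0$, we have $A\to3$ and $\beta\to1$, so the bracket tends to 9. □

### 3.2. The Lower Bound

A factor below 3 imposes two incompatible requirements on a kernel. Many outputs must have nearly identical features, and this closeness must spread to their neighbours.

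**Theorem 3.** *For every $\rho<3$, there is a finite metric loss with values in $\{0,1,2,3\}$ for which no output kernel has factor $\rho$.*

*Proof.* Fix $\epsilon\in(0,\frac12)$ with $\rho(1+2\epsilon)<3(1-\epsilon)^2$, and let $C=1+(2\epsilon)^{-1/2}$. Fix $Q=2^a$ with $Q\ge\max(64,8/\epsilon)$ and $24C^2<\epsilon\sqrt Q$.

*The loss.* In $\mathbb F_2^b$, draw $M=b^2$ *small* subspaces, each spanned by $a$ uniform vectors, and $M$ *large* subspaces, each spanned by $2a$ uniform vectors. All draws are independent. We require two properties.

1. The generators of any three subspaces are jointly linearly independent.
2. Each nonzero vector is orthogonal to at most $2M/Q$ small subspaces and at most $2M/Q^2$ large ones.

They fail with probabilities at most $(2M)^32^{6a-b}$ and, by Hoeffding's inequality, $2^{b+1}e^{-2M/Q^4}$. So we can fix a large $b$, with $M\ge8/\epsilon$, and subspaces having both properties.

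Call the vectors *points* and the cosets of these subspaces *blocks*. The outputs are the points and the blocks, and $L$ is the distance in their incidence graph, truncated at 3. This bipartite graph has no cycle of length 4 or 6, by the first property. Hence, for $u\ne v$,

$$\text{all neighbours }z\text{ of }v\text{, except at most one, satisfy }\ L(u,z)\ge\min(L(u,v)+1,\,3). \tag{4}$$

Let $\ell$ be a uniform block of one kind, small or large. By the second property and Parseval's identity, every Hilbert-valued function $F$ of mean zero on the points satisfies

$$\mathbf E_\ell\Big\|\mathop{\mathbf E}_{z\in\ell}F(z)\Big\|^2\le\frac2{|\ell|}\,\mathbf E_z\|F(z)\|^2 . \tag{5}$$

The adjoint averaging operator obeys the same bound. Chebyshev's inequality then gives a *mixing property* for the graph between the points and the blocks of one kind. If a set has density at least $\alpha$ on one side, then all but a fraction $8/(\alpha|\ell|)$ of the vertices on the other side have at least a fraction $\alpha/2$ of their neighbours in that set.

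Now suppose that $Y$ has factor $\rho$.

*Closeness spreads.* Let $Z$ be a set of at least $1/\epsilon$ neighbours of $v$. We claim that if $Y(Z)$ lies in a ball of radius $\delta$, then $Y(v)$ lies in the concentric ball of radius $C\delta$.

Let $p$ put mass $\frac12-\epsilon$ on $v$ and spread the rest uniformly on $Z$. Then $L(v,p)=\frac12+\epsilon$. By (4), every other output has risk at least

$$\tfrac12-\epsilon+2(\tfrac12+\epsilon)(1-\epsilon)=\tfrac32-2\epsilon^2>\rho(\tfrac12+\epsilon).$$

So the prediction is $v$. Let $e$ be the distance from $Y(v)$ to the mean of $Y(Z)$. Comparing $\|Y(v)-\mu_p\|^2$ with the average of $\|Y(z)-\mu_p\|^2$ over $Z$ gives

$$(\tfrac12+\epsilon)^2e^2\le\delta^2+(\tfrac12-\epsilon)^2e^2 .$$

Thus $e\le\delta/\sqrt{2\epsilon}$, which proves the claim.

*Many outputs are close.* Let $\sigma$ be the least radius of a ball that contains the features of at least half of the points. By injectivity, $\sigma>0$. Let $P$ be such a set of points, and translate $Y$ so that its mean on $P$ is zero. Let $o$ be an output whose feature has minimal norm.

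Apply (5) to $Y\mathbf 1_P$. By Markov's inequality, its average has squared norm at most $8\sigma^2/Q$ on at least three quarters of the small blocks. By mixing, at least three quarters of them satisfy $|\ell\cap P|\ge Q/4$. So at least half of the small blocks have both properties. For each of these, the mean $\mu_\ell$ of $Y$ on $\ell\cap P$ has norm at most $12\sigma/\sqrt Q$.

For such a block, let $p$ be the mixture of the point mass at $o$, with weight $\epsilon$, and the uniform distribution on $\ell\cap P$. The output $\ell$ has risk at most $1+2\epsilon$. By (4), every output at distance at least 2 from $\ell$ has risk at least $3(1-\epsilon)^2$. The prediction $y$ is therefore $\ell$ or one of its points. With $\Delta=Y(y)-Y(o)$,

$$\begin{aligned}0&\ge\|Y(y)-\mu_p\|^2-\|Y(o)-\mu_p\|^2\\&=\epsilon\|\Delta\|^2+(1-\epsilon)\big(\|Y(y)\|^2-\|Y(o)\|^2-2\langle\Delta|\mu_\ell\rangle\big)\\&\ge\epsilon\|\Delta\|^2-2\|\Delta\|\,\|\mu_\ell\| .\end{aligned}$$

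So $y$ belongs to the set $N$ of outputs whose features are within $\delta=24\sigma/(\epsilon\sqrt Q)$ of $Y(o)$.

*The contradiction.* Either $N$ contains a quarter of the small blocks, or the points in $N$ meet a quarter of them. In the second case these points have density at least $1/(4Q)$. By mixing, half of the large blocks then contain at least $Q/8$ of them, and the claim applies to those blocks.

In both cases, a quarter of the blocks of one kind have features within $C\delta$ of $Y(o)$. By mixing, half of the points lie in at least $M/8$ of those blocks. By the claim, the features of these points are within $C^2\delta<\sigma$ of $Y(o)$. This contradicts the choice of $\sigma$. □

For metric losses with values in $\{0,1,2,3\}$, the constant 3 is exact. Indeed, the Dirac kernel predicts a mode of $p$, and so has factor 3 for each of them.

## 4. Regression with Invariant Output Kernels

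We call $K$ *invariant* if $K(\pi y,\pi z)=K(y,z)$ for every permutation $\pi$ of $\mathcal Y$ that preserves $L$. The Dirac kernel is invariant, as is every kernel computed from $L$ without reference to the names of the outputs. The kernel of Theorem 2 depends on an arbitrary order. We now determine the cost of forbidding such choices.

### 4.1. The Risk Bound

**Theorem 4.** *Every metric loss on $n\ge3$ outputs has an invariant output kernel with factor $O(\log n/\log\log n)$.*

*Proof.* Let $\epsilon=\ln\ln n/(4\ln n)$, so that $n^{-2\epsilon}=(\ln n)^{-1/2}\ge\epsilon$. With $V_y(R)=|B(y,R)|$, define

$$\omega_y(R)\stackrel{\text{def}}{=}\big(V_y(R)V_y(R/4)\big)^{-\epsilon},\qquad J_R(y,z)\stackrel{\text{def}}{=}\frac{|B(y,R)\cap B(z,R)|}{\sqrt{V_y(R)V_z(R)}} .$$

Set $\omega_y(R)=1$ for $R<0$. Each $\omega_y$ is nonincreasing, with values in $[\epsilon,1]$. Let

$$K(y,z)\stackrel{\text{def}}{=}\int_0^4\big[\min(\omega_y,\omega_z)J_R(y,z)+\min(1-\omega_y,1-\omega_z)\big]\,dR .$$

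This function is invariant. It is positive semidefinite because $J_R$ and the minimum kernel are, and because sums and products preserve this property. Moreover,

$$L_K(y,z)=\int_0^\infty\big[\max(\omega_y,\omega_z)-\min(\omega_y,\omega_z)J_R(y,z)\big]\,dR ,$$

since the integrand vanishes for $R\ge4$.

Fix $u\ne v$ and any $z$. Write $d=L(u,v)$, $s=L(v,z)$, $V=V_v$, $\omega=\omega_v$, $J=J_R(v,z)$ and $\omega^*=\omega(d/2)$. Inclusions between balls give

$$\omega(R+4s)\le\omega_z(R)\le\omega(R-4s),\qquad\text{and}\qquad J\ge\frac{V(R-s)}{V(R+s)}\ \text{ for }R\ge s .$$

The first of these implies $\int_0^\infty|\omega_z-\omega|\le8s$. Since $J_R(u,z)=0$ for $R<(d-s)/2$, we obtain

$$L_K(u,z)\ge\int_0^{d/2}\omega-9s,\qquad L_K(v,z)\le\int_0^\infty\omega(1-J)+8s .$$

Hence

$$L_K(u,z)-L_K(v,z)\ \ge\ \int_0^{d/2}\omega J-\int_{d/2}^\infty\omega(1-J)-17s . \tag{6}$$

Consider the second integral. We use $1-x\le(1-x^\epsilon)/\epsilon$ for $x\in[0,1]$. For $R\ge d/2+s$, it gives

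$$\omega(R)(1-J)\le\frac{V(d/8)^{-\epsilon}}{\epsilon}\big(V(R-s)^{-\epsilon}-V(R+s)^{-\epsilon}\big).$$

The integral of the right-hand side telescopes to at most $2\omega^*s/\epsilon$. The interval $[d/2,d/2+s]$ contributes at most $\omega^*s$. So the second integral is at most $3\omega^*s/\epsilon$.

For the first integral, suppose that $s\le\epsilon d/64$. The interval $I=[d/32+s,\,d/8-s]$ then has length at least $d/16$. Let $G=V(d/8)/V(d/32)\ge1$. On $I$ we have $\omega\ge\omega^*G^\epsilon$, and telescoping gives $\int_I\ln(1/J)\le2s\ln G$. By Jensen's inequality,

$$\int_I\omega J\ \ge\ \omega^*G^\epsilon\,|I|\,G^{-2s/|I|}\ \ge\ \omega^*d/16 .$$

The first integral is thus at least $\omega^*(d/16-4s/\epsilon)$ for every $s$, because this expression is negative when $s>\epsilon d/64$.

Since $\omega^*\ge\epsilon$, Inequality (6) becomes

$$L_K(u,z)-L_K(v,z)\ \ge\ \omega^*\big(d/16-24L(v,z)/\epsilon\big).$$

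Now let $u=y(\mu_p)$ and let $v$ attain $L^*(p)$. The left-hand side has nonpositive mean under $p$, and $\omega^*$ does not depend on $z$. So $d\le384L^*(p)/\epsilon$. The theorem follows from $L(u,p)\le d+L^*(p)$. □

### 4.2. The Lower Bound

**Theorem 5.** *For the expander loss on $n$ outputs, every invariant output kernel with factor $\rho$ satisfies $\rho=\Omega(\log n/\log\log n)$.*

*Proof.* Translate the features so that $\bar\mu=0$. The group acts transitively and preserves $L$, so all features now have the same norm. It is nonzero by injectivity, and we scale it to 1. The prediction then maximizes $\langle Y(y)|\mu_p\rangle$.

We use the multiplicity argument of Sarnak & Xue (1991). The Gram matrix $K$ has trace $n$ and commutes with the group action. Each eigenspace with a nonzero eigenvalue is a representation orthogonal to the constants. Its dimension is at least $(q-1)/2$, by Frobenius's classical bound for nontrivial representations of $\mathrm{PSL}_2(\mathbb F_q)$. Thus every eigenvalue is at most $2n/(q-1)$, and for each $y$,

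$$\sum_uK(y,u)^2=\frac{\operatorname{tr}(K^2)}n\le\frac{2n}{q-1}.$$

So at most $8n/(q-1)$ outputs $u$ satisfy $K(y,u)\ge\frac12$.

Fix $v$. At most $q/20$ outputs $y$ have $L(v,y)<1$. Hence some $u$ satisfies $K(y,u)<\frac12$ for all of them. Choose $r=O(\log T)$ with $\lambda^r<1/(4T)$, and let

$$p=(1-1/T)\,p_{v,r}+(1/T)\,\delta_u ,$$

where $\delta_u$ is the point mass at $u$. By (2) and invariance, $\|\mu_{p_{v,r}}\|\le\lambda^r$. Therefore $\langle Y(u)|\mu_p\rangle>3/(4T)$, whereas $\langle Y(y)|\mu_p\rangle<3/(4T)$ whenever $L(v,y)<1$.

The prediction is thus at loss 1 from $v$. Since $L(v,p)\le(r+1)/T$, its risk is at least $1-(r+1)/T$. This gives $\rho\ge T/(r+1)-1$. □

## 5. Regression with Inexact Predictors

The weights used in Theorem 2 decay exponentially in $n$, so a very small regression error can change the prediction. We now obtain a constant factor with only polynomial sensitivity to such errors.

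### 5.1. The Risk Bound

Fix an integer $k\ge1$, and let $r_j=1000^j$ for integers $j\le0$. Choose nested sets $N_0\subseteq N_{-1}\subseteq\cdots$, where $N_j$ is maximal among the sets with pairwise distances at least $r_j$. Every output is within $r_j$ of $N_j$. Let $\ell(y)$ be the largest $j$ such that $y\in N_j$, and let

$$a_y\stackrel{\text{def}}{=}|B(y,16kr_{\ell(y)})|^{-1/k}\in[n^{-1/k},1].$$

For $y\in N_j$, $t\in\{k,\dots,2k-1\}$ and $w\in\mathcal Y$, define

$$\pi_{j,y}(t,w)\stackrel{\text{def}}{=}\frac{\mathbf 1[w\in B(y,8tr_j)]}{k\,|B(y,8(t+1)r_j)|},\qquad m_{j,y}\stackrel{\text{def}}{=}\sum_{t,w}\pi_{j,y}(t,w).$$

The inequality of arithmetic and geometric means gives $m_{j,y}^k\ge|B(y,8kr_j)|/|B(y,16kr_j)|$. As $j\le\ell(y)$, it follows that

$$a_y/m_{j,y}\le|B(y,8kr_j)|^{-1/k}. \tag{7}$$

Equip $\Omega=\{k,\dots,2k-1\}\times\mathcal Y\times[0,\infty)$ with the product of the counting measures and the Lebesgue measure. The set

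$$A_{j,y}\stackrel{\text{def}}{=}\{(t,w,s)\in\Omega:\ s<r_ja_y\pi_{j,y}(t,w)/m_{j,y}\}$$

has measure $r_ja_y$. Our feature map is $Y=\bigoplus_{j\le0}Y_j$, where $Y_j(z)\in L^2(\Omega)$ is given by

$$Y_j(z)\stackrel{\text{def}}{=}\max_{y\in N_j}\kappa_{j,y}(z)\mathbf 1_{A_{j,y}},$$

$$\kappa_{j,y}(z)\stackrel{\text{def}}{=}\min\Big\{1,\ \Big(3-\frac{L(z,y)}{r_j}\Big)_+,\ \Big(\frac{8L(z,N_j\setminus\{y\})}{r_j}-1\Big)_+\Big\}.$$

Each $Y_j(z)$ takes values in $[0,1]$, and $\|Y_j(z)-Y_j(z')\|_\infty\le8L(z,z')/r_j$. Let $U_j(z)$ be the set where $Y_j(z)\neq0$, and let $|U_j(z)|$ be its measure.

**Lemma 6.** *These features have the following properties.*

*(a) $|U_i(z)|\le r_i$, and $U_i(z)\cap U_i(z')=\emptyset$ when $L(z,z')>32kr_i$.*

*(b) If $y\in N_j$, then $Y_j(y)=\mathbf 1_{A_{j,y}}$. If $y$ is a point of $N_j$ nearest to $v$, and $L(z,v)\le r_j/4$, then $Y_j(z)=1$ on $A_{j,y}$.*

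*(c) If $y\in N_j$, $L(z,y)\le r_j$ and $j<i\le0$, then $|U_i(z)|\le r_ia_y$.*

*Proof.* (a) Let $B_t=B(z,(8t+4)r_i)$. If $\kappa_{i,y}(z)>0$, then $L(y,z)<3r_i$. Hence

$$B(y,8tr_i)\subseteq B_t\subseteq B(y,8(t+1)r_i)\qquad\text{and}\qquad B(z,5kr_i)\subseteq B(y,8kr_i).$$

By (7), every $(t,w,s)\in U_i(z)$ satisfies $w\in B_t$ and $s<r_i|B(z,5kr_i)|^{-1/k}/(k|B_t|)$. Therefore

$$|U_i(z)|\le r_i\,|B(z,5kr_i)|^{-1/k}\le r_i. \tag{8}$$

Disjointness follows from $B_t\subseteq B(z,16kr_i)$.

(b) The first assertion is immediate from the definition of $\kappa$. For the second, every other point of $N_j$ is at distance at least $r_j/2$ from $v$, and hence at least $r_j/4$ from $z$. Also $L(z,y)\le2r_j$. So $\kappa_{j,y}(z)=1$.

(c) Suppose that $i\le\ell(y)$. Then $y\in N_i$ and $L(z,y)\le r_i/8$, so $\kappa_{i,y'}(z)=0$ for all $y'\neq y$. Thus $U_i(z)\subseteq A_{i,y}$. If instead $i>\ell(y)$, then $B(y,16kr_{\ell(y)})\subseteq B(z,5kr_i)$, and (8) applies. □

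**Theorem 7.** *There is an absolute constant $C$ such that, for every integer $k\ge1$, every metric loss $L\le1$ on $n$ outputs has an output kernel with guarantee $(Ck,\ Ck^2n^{2/k})$.*

*Proof.* By Lemma 6(a), $\|Y(z)\|^2\le2$. Normalizing the features therefore changes $\Gamma$ by at most a factor 2, and it suffices to prove (1) for $Y$.

Let $u=y(g)$, let $v$ attain $c=L^*(p)$, and let $d=L(u,v)$. Since $L(u,p)\le c+d$, we only need to bound $d$, and we may assume $d>0$. Let $j$ be the largest integer with $34kr_j\le d$, so that $r_j=\Theta(d/k)$. If $c>r_j/160$, then $d=O(kc)$ and we are done.

Otherwise, Markov's inequality gives $p(B(v,r_j/4))\ge39/40$. Let $y$ be a point of $N_j$ nearest to $v$, and let $u_i$ be a point of $N_i$ nearest to $u$. Let $\mu_i$ be the $i$th component of $\mu_p$. We decompose the score as $S=\sum_iS_i$, where

$$S_i(z)=\int_\Omega Y_i(z)\big(2\mu_i-Y_i(z)\big),$$

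and compare $y$ with $u$.

*The score of $y$ at scales $i\le j$.* By Lemma 6(b), we have $\mu_j\ge39/40$ on $A_{j,y}$, so $S_j(y)\ge0.95\,r_ja_y$. For $i<j$ we have $S_i(y)\ge-r_ia_y$. Thus

$$\sum_{i\le j}S_i(y)\ge0.94\,r_ja_y .$$

*The score of $u$ at scales $i\le j$.* Every point of $B(v,r_j/4)$ is at distance more than $32kr_j$ from $u$. By Lemma 6(a), $\mu_i\le1/40$ on $U_i(u)$. By Lemma 6(b), the integrand of $S_i(u)$ is then at most $-0.95$ on $A_{i,u_i}$. Elsewhere on $U_i(u)$, it is at most $\mu_i^2\le1/1600$. By Lemma 6(c), $|U_i(u)|\le1000\,r_{i-1}a_{u_{i-1}}$. Hence

$$S_i(u)\le-0.95\,r_ia_{u_i}+0.625\,r_{i-1}a_{u_{i-1}} .$$

Each positive term is absorbed by the negative term of the scale below it, and so

$$\sum_{i\le j}S_i(u)\le-0.95\,r_ja_{u_j}.$$

*The scales $i>j$.* We have

$$S_i(u)-S_i(y)=\int_\Omega\big[(Y_i(y)-\mu_i)^2-(Y_i(u)-\mu_i)^2\big].$$

The integrand vanishes outside $U_i(y)\cup U_i(u)$. By Lemma 6(c), this set has measure at most $r_i(a_y+a_{u_j})$. Also $\|Y_i(y)-\mu_i\|_\infty\le8L(y,p)/r_i\le16r_j/r_i$. Therefore

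$$\sum_{i>j}\big(S_i(u)-S_i(y)\big)\le\tfrac{256}{999}\,r_j(a_y+a_{u_j}).$$

Together, the three estimates give

$$S(y)-S(u)\ge\tfrac12r_j(a_y+a_{u_j})\ge r_jn^{-1/k}.$$

On the other hand, $Y(u)$ is at least as close to $g$ as $Y(y)$ is, which means that

$$S(y)-S(u)\le2\langle Y(u)-Y(y)|g-\mu_p\rangle .$$

Since $L(u,y)\le2d$, Lemma 6(a) yields

$$\|Y(u)-Y(y)\|^2\le\sum_i2r_i\min\{1,(16d/r_i)^2\}=O(d).$$

By the Cauchy–Schwarz inequality, $r_j^2n^{-2/k}\le O(d)\,\|g-\mu_p\|^2$. As $r_j=\Theta(d/k)$, we conclude that $d\le O(k^2n^{2/k})\,\|g-\mu_p\|^2$. □

### 5.2. The Lower Bound

**Theorem 8.** *There is an absolute constant $c>0$ such that, for the expander loss on $n$ outputs, every guarantee $(\rho,\Gamma)$ satisfies $\Gamma\ge\frac18n^{c/\rho}$. This remains true if $y(\cdot)$ is replaced in (1) by an arbitrary decoder.*

*Proof.* Apply (1) with $g=\bar\mu$ and $p=p_{v,r}$, and average over a uniform $v$. The prediction does not depend on $v$, and the average of the distributions $p_{v,r}$ is uniform. So the left-hand side averages to at least $3/4$. Using $L^*(p_{v,r})\le r/T$ and Inequality (2), we obtain

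$$\tfrac34\le\rho r/T+\Gamma\lambda^{2r}.$$

Taking $r=\lfloor T/(2\rho)\rfloor$ gives $\Gamma\ge\frac14(9/5)^{T/(2\rho)-1}$. The theorem follows since $T=\Theta(\log n)$. □

Let $n$ be large and let $C\le\rho\le\ln n/\ln\ln n$. With $k=\lfloor\rho/C\rfloor$, we have $k^2\le n^{2/\rho}$. Theorems 7 and 8 then show that the optimal worst-case $\Gamma$ is $n^{\Theta(1/\rho)}$. In this range, replacing the nearest pre-image by another decoder can improve only the constant in the exponent.

## 6. Conclusion

For metric losses on $n$ outputs, the quadratic risk can certify only a logarithmic factor over the Bayes risk in the worst case. The exact regression predictor nevertheless achieves a constant factor with a suitable output kernel. Such a kernel must in general break the symmetries of the loss, and its guarantee must be polynomially sensitive to the regression error. We have determined the order of the factor for invariant kernels and the order of the exponent of this sensitivity.

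We have not determined the best universal factor, which lies between 3 and 9. It also remains open which structured losses admit constant-factor kernels that can be evaluated in time polynomial in the length of an output.
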